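# Causal Discovery with Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variation in the strength of causal effects can reveal causal direction when the covariates that drive it are recorded. We show that they need not be recorded. In a linear structural equation model whose direct effects vary from unit to unit over bounded ranges, the distribution of the observed variables alone determines the directed graph. The graph may be dense and may contain any cycles. The noise is nonparametric, has dependent coordinates, and may depend on the hidden covariates; we require it to have light tails with a smooth shape. The main structural assumption is that the mechanisms of different nodes can vary freely of one another. When the effects range over a box containing zero, there are no exceptional parameter values. For independent mechanisms with regular densities, we also identify the distribution of the effects without instruments, up to an unavoidable shift in the effects of root nodes. The graph is read from the limiting shape of the sample cloud, which also gives a consistent estimator.

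## 1 INTRODUCTION

Feedback, hidden common causes, and differences between individuals occur together in many observational studies. In a cohort of tumors, genes regulate each other in loops, unmeasured factors act on many genes at once, and the strength of each regulation differs between patients. Zhou, He and Ni (2022) proposed using the third feature to overcome the first two. Their model, CHOD, makes the direct effects functions of a covariate. They proved identifiability in three settings: two variables, acyclic graphs with confounding, and unconfounded graphs with disjoint cycles. They left open the identifiability of both graphs and effects in multivariate systems with cycles and confounding. The recent review by Ni (2026) also notes that these results do not cover such systems.

There is a second gap. The three theorems take the covariate as known, whereas in the breast cancer application it had to be imputed from the data. Proposition 1 of that paper concerns the recovery of latent covariates given the graph. It does not address whether the graph is determined once the covariates are integrated out.

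**Related work.** With constant effects, independent non-Gaussian errors give information about cyclic graphs (Lacerda et al., 2008). Dai et al. (2026) characterize the equivalence classes that remain when latent variables are also allowed, and uniqueness holds under further factor-analytic conditions (arXiv:2511.12333). Khorasani et al. (2026) study the Gaussian case, where recovery is up to equivalence. Approaches that use heterogeneity in the presence of confounding rely on observed environments or auxiliary variables (Rothenhäusler et al., 2015; Xu et al., 2026; Zou et al., 2026).

The closest result with hidden coefficients is that of Huang et al. (2019). It identifies acyclic graphs with uncorrelated errors from the serial dependence of autoregressive coefficients. In econometrics, systems with random coefficients are identified through instruments (Hoderlein et al., 2017; Masten, 2018). Extremes have been used to order variables in heavy-tailed acyclic models with constant effects (Gnecco et al., 2021).

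Here we treat the two gaps together. We observe one independent draw per unit, with no covariates, group labels, time order, or instruments. We prove that:

1. the graph and the ranges of the effects are identifiable under arbitrary cycles and confounding, without a sparsity or minimality principle (Theorem 1);
2. the distribution of the effects is nonparametrically identifiable when the mechanisms are independent (Theorem 2);
3. the graph can be estimated consistently (Proposition 2).

In the first two statements, effects of root nodes are determined only up to a constant. To our knowledge, no earlier result identifies arbitrary confounded cyclic graphs from hidden variation in the effects.

We borrow several ideas. The principle that mechanisms change separately is used by Huang et al. (2019, 2020). Limit sets of sample clouds come from extreme value theory (Davis et al., 1988; Nolde and Wadsworth, 2022). Lemma 2(a) adapts an argument from interval linear algebra (Rohn, 1989), and Lemma 4 is a classical support theorem for the Radon transform (Strichartz, 1982; Boman and Quinto, 1987).

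## 2 PRELIMINARIES OF CAUSAL DISCOVERY

Let $X\in\mathbb R^p$, $p\ge2$, be observed, and let $Z$ be an unobserved covariate of any dimension. We consider

$$X=B(Z)X+\mathcal E,\tag{1}$$

where $B(Z)=[b_{j\ell}(Z)]$ has zero diagonal. Its $j$th row is the *mechanism* of node $j$. The causal graph $\mathcal G$ has an edge $\ell\to j$ unless $b_{j\ell}(Z)=0$ almost surely. Both $\ell\to j$ and $j\to\ell$ may be present. A *root* is a node without parents, and $R$ denotes the set of roots.

Confounding enters through dependence among the coordinates of $\mathcal E$, and through dependence of $\mathcal E$ on $Z$. Two models are *distribution equivalent* if they give the same marginal distribution of $X$. Identifiability in this sense implies identifiability when $Z$ is observed.

We write $e_j$ for the standard basis vectors and use primes for the objects of a second model.

## 3 METHOD

### 3.1 Proposed Model

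**Assumption 1 (Freely Varying Mechanisms).** The support of $B(Z)$ is a product $C_1\times\dots\times C_p$ over its rows. Each $C_j$ is compact and connected, and its convex hull is a polytope. The matrix $I-B$ is invertible on the support.

This restricts only the support, so the effects may be strongly dependent. The basic case is a box, in which each effect ranges over its own interval.

**Assumption 2 (Heterogeneity).** Each $b_{j\ell}(Z)$ is either almost surely zero or not almost surely constant.

This is the heterogeneity condition of Zhou et al. (2022).

**Assumption 3 (Smooth Tail Shape).** Given $Z=z$, the noise has a continuous density $f(\cdot\mid z)$, bounded uniformly in $z$. For some $\alpha>0$, uniformly in $z$,

$$\log f(u\mid z)=-q(u)^{\alpha/2}+o(|u|^\alpha),\qquad |u|\to\infty.$$

Here $q(tu)=t^2q(u)$ for $t\ge0$. Away from the origin, $q$ is positive and $C^2$, with positive definite Hessian.

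All of $f$, $q$ and $\alpha$ are unknown. Gaussian noise $N(0,S)$ has $\alpha=2$ and $q(u)=u^TS^{-1}u/2$. The same holds after adding any bounded function of $Z$, so $Z$ may itself be a nonlinear confounder. Skewed and non-elliptical shapes are also allowed.

Let $\mathcal A_j=e_j-\operatorname{conv}C_j$, and let $\mathcal A$ be the polytope of matrices whose $j$th row lies in $\mathcal A_j$ for every $j$. Define

$$L_j(x)=\min_{a\in\mathcal A_j}a\cdot x,\qquad U_j(x)=\max_{a\in\mathcal A_j}a\cdot x,\qquad \mathcal I(x)=\prod_j[L_j(x),U_j(x)].$$

The box $\mathcal I(x)$ consists of the noise values that can produce $x$. Put

$$u(x)=\operatorname*{argmin}_{u\in\mathcal I(x)}q(u),\qquad m(x)=q(u(x)),\qquad y(x)=\nabla q(u(x)).\tag{2}$$

The last assumption excludes an exact cancellation between effects and confounding.

**Assumption 4 (No Cancellation).** For each non-root $j$:

(i) $y_j(e_j)\ne0$;

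(ii) the set $\{y(x):y_j(x)=0,\ L_j(x)<U_j(x)\}$ has nonempty interior in the hyperplane $\{y_j=0\}$.

**Proposition 1 (Cancellation Is Exceptional).** *Under Assumptions 1–3, Assumption 4 holds in each of the following cases.*

*(a) $0\in\operatorname{conv}C_j$ for every $j$.*

*(b) $q(u)=u^TS^{-1}u/2$ and*

$$(S_{JJ}^{-1}A_{JJ})_{jj}\ne0\quad\text{for all vertices }A\text{ of }\mathcal A\text{ and all }j\in J\subseteq\{1,\dots,p\}.\tag{3}$$

*For any $\mathcal A$, condition (3) holds for every diagonal $S$, and for Lebesgue almost every positive definite $S$ with any prescribed pattern of off-diagonal zeros.*

### 3.2 Causal Structure Identifiability

A small example shows where the information lies. Let $X_1=\varepsilon_1$ and $X_2=bX_1+\varepsilon_2$, with standard Gaussian noise and an unobserved $b$ whose support is $[-\beta,\beta]$. A sample of size $n$, divided by $\sqrt{2\log n}$, fills the region

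$$|x_1|\le1,\qquad |x_2|\le\beta|x_1|+\sqrt{1-x_1^2}.$$

This region has two flat sides parallel to the axis of the effect $X_2$, and two notches on that axis. Reversing the edge exchanges the axes. Correlated Gaussian noise alone produces an ellipse, which has neither feature. The main theorem shows that this kind of geometry determines the graph in any dimension. All proofs are in the Supplementary Materials.

**Theorem 1 (Causally Insufficient Cyclic Graphs with Latent Covariates).** *Suppose a model satisfying Assumptions 1–4 is distribution equivalent to a model satisfying Assumptions 1 and 3.*

*(a) For every non-root $j$ of $\mathcal G$, the set $\operatorname{conv}C_j'$ is a translate of $\operatorname{conv}C_j$ by a vector supported on $R$. In particular, $\mathcal G\subseteq\mathcal G'$.*

*(b) If the second model also satisfies Assumptions 2 and 4, then $\mathcal G'=\mathcal G$. Moreover, there is a constant matrix $\Lambda$, supported on the edges that leave roots, such that*

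$$\operatorname{conv}C_j'=\operatorname{conv}C_j+\Lambda_{j\cdot}\quad\text{for all }j,\qquad q'((I-\Lambda)u)=q(u).$$

The shift $\Lambda$ cannot be removed. Since $X_r=\varepsilon_r$ for a root $r$, replacing $(B,\mathcal E)$ by $(B+\Lambda,(I-\Lambda)\mathcal E)$ changes neither $X$, the graph, nor the validity of the assumptions. This is the usual ambiguity between the effect of a root and its confounding. If there are no roots, then $\Lambda=0$.

Combining Theorem 1 with Proposition 1(a) gives a statement with no exceptional set.

**Corollary 1.** *Consider all models in which the support of $B(Z)$ is a compact box containing $0$, the matrix $I-B$ is invertible on this box, and the noise satisfies Assumption 3. Within this class, the distribution of $X$ determines $\mathcal G$.*

Every directed graph without self-loops occurs in this class, including the complete one. For example, on each edge take

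$$b_{j\ell}=c\tanh\{\varphi_{j\ell}(Z_0)+\sigma Z_{j\ell}\}.$$

Here $Z_0$ is any shared hidden covariate, the functions $\varphi_{j\ell}$ are arbitrary, and the $Z_{j\ell}$ are standard normal, independent of each other and of $Z_0$. The corollary applies for every $\sigma>0$, provided that $c>0$ and $c$ times the largest in-degree is below one.

### 3.3 Causal Effect Identifiability

Theorem 1 recovers the ranges of the effects. With independent mechanisms we can recover their distribution, although the noise density remains unknown.

**Theorem 2 (Distribution of the Direct Effects).** *Consider two distribution equivalent models satisfying Assumptions 1–4. In each model, suppose that $\mathcal E$ and the rows of $B(Z)$ are mutually independent. Suppose also that each non-root row has a continuous, strictly positive density on $\operatorname{conv}C_j$, with respect to Lebesgue measure on its affine hull. Finally, suppose that in the first model, for each non-root $k$, there is $v\ne0$ with*

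$$\partial_kq(v)=0,\qquad(\nabla^2q(v)A)_{kk}\ne0\quad\text{for all vertices }A\text{ of }\mathcal A.\tag{4}$$

*Then $B'(Z')$ has the same distribution as $B(Z)+\Lambda$, with $\Lambda$ as in Theorem 1.*

For quadratic $q$, condition (4) is part of (3), so it holds for almost every $S$.

If both noises are centered Gaussian, Theorem 1 also gives $S'=(I-\Lambda)S(I-\Lambda)^T$. The joint law of effects and noise is then determined up to the shift. This shift cancels from every structural equation as long as no root is intervened on. Hence the distribution of $X$ under any uniquely solvable intervention on non-root nodes is identifiable.

### 3.4 Structure Learning

The proof of Theorem 1 uses only the function $m$, or equivalently the set $\mathcal L=\{x:m(x)\le1\}$. This leads to an estimator that does not model the distribution of $Z$.

Fix $K>1$. Let $\Theta$ consist of the pairs of a box and a covariance matrix $S$ such that:

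- the endpoints of the box lie in $[-K,K]$;
- the singular values of $I-B$ are at least $1/K$ on the box;
- the eigenvalues of $S$ lie in $[1/K,K]$.

Each pair defines a graph and, with $q(u)=u^TS^{-1}u/2$, a set $\mathcal L$. Given independent observations $x_1,\dots,x_n$, retain the pairs whose set $\mathcal L$ is within Hausdorff distance $(\log n)^{-1/4}$ of $\{x_i/\sqrt{\log n}:i\le n\}$. Let $\widehat{\mathcal G}_n$ be a retained graph with the fewest edges, or the empty graph if none is retained.

**Proposition 2 (Consistency).** *Suppose Assumptions 1–4 hold with true parameters in $\Theta$. Let $\mathcal E=\mu(Z)+N$, where $\mu$ is bounded and $N\sim N(0,S)$ is independent of $Z$. Suppose there are $c,d>0$ such that $\mathbb P(\|B(Z)-B\|\le\eta)\ge c\eta^d$ for all $B$ in the box and all $0<\eta\le1$. Then $\mathbb P(\widehat{\mathcal G}_n=\mathcal G)\to1$.*

## 4 EXAMPLES

The following examples show why the main assumptions are present.

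**Product structure and connectedness.** Take standard Gaussian noise and a directed three-cycle with coefficients $b_1,b_2,b_3$. If $|b_1|=|b_2|=|b_3|$, then $B^TB=BB^T$. The precision matrix $(I-B)^T(I-B)$ is therefore unchanged when $B$ is replaced by $B^T$, which reverses the cycle.

This happens if all three coefficients equal one uniform variable on $[-1/2,1/2]$, when the support is connected but is not a product. It also happens if they are independent and uniform on $\{-1/2,1/2\}$, when the support is a product but is not connected. In both cases Assumptions 2–4 hold, yet the direction is unidentifiable even with $Z$ observed.

**Heterogeneity and the tail condition.** Any distribution can be written as (1) with $B'=0$ and $\mathcal E'=X$, so some restriction on the noise is necessary. If $B$ is constant, this second representation satisfies all four assumptions. Thus Assumption 2 cannot be omitted either.

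**Cancellation.** Let $p=2$, and let the noise be Gaussian with unit variances and correlation $1/2$. Let $b_{12},b_{21}$ be independent and uniform on $[-3,-2]$. For $A^*=\begin{pmatrix}1&2\\2&1\end{pmatrix}$ we have $S^{-1}A^*x=2(x_2,x_1)^T$. Every $A\in\mathcal A$ therefore satisfies

$$(S^{-1}A^*x)\cdot(A-A^*)x=2(A_{12}-2)x_2^2+2(A_{21}-2)x_1^2\ge0.$$

Hence $u(x)=A^*x$, and $m$ is a quadratic form. By Lemma 1 below, $X$ itself satisfies Assumption 3, so the empty graph explains the data. Thus Assumption 4 cannot be omitted.

## 5 DISCUSSION

Under the assumptions above, hidden variation in causal effects identifies a confounded feedback system. Varying effects create flat parts and notches in the sample cloud, and no confounder with a smooth tail shape can imitate them.

Our assumptions do not contain those of Zhou et al. (2022). In particular, Assumption 1 excludes several mechanisms that are smooth deterministic functions of one common scalar. The three-cycle example shows that identifiability without exceptions is false in that setting. Assumption 3 excludes polynomial tails, tail shapes with corners, and tail shapes that change with $Z$. We do not know whether the polytopes in Assumption 1 can be replaced by arbitrary convex bodies.

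Sample clouds converge at a logarithmic rate, so Proposition 2 establishes consistency but does not give a practical algorithm. Likelihood or Bayesian methods that use the whole sample are a natural next step.

## SUPPLEMENTARY MATERIALS

### S1 The Tail of the Observed Distribution

Sections S1 and S2 use only Assumptions 1 and 3. Write $A(Z)=I-B(Z)$.

Since $C_j$ is connected, $\{a\cdot x:a\in e_j-C_j\}=[L_j(x),U_j(x)]$. The product structure then gives

$$\{Ax:A\in\operatorname{supp}A(Z)\}=\mathcal I(x)=\{Ax:A\in\mathcal A\}.\tag{S1}$$

Consequently every $A\in\mathcal A$ is invertible. As $\mathcal A$ is compact and convex, $\det A$ has constant sign on it, and $|Ax|\ge\kappa|x|$ for some $\kappa>0$.

The Hessian of $q$ is homogeneous of degree zero, so $q$ is strongly convex and $\nabla q$ is a homeomorphism of $\mathbb R^p$. The minimizer $u(x)$ is unique and continuous in $x$. It satisfies $|u(x)|\ge\kappa|x|$, so $u$ is a proper map.

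**Lemma 1.** *The density $f_X$ of $X$ is bounded and continuous, and*

$$\log f_X(x)=-m(x)^{\alpha/2}+o(|x|^\alpha).$$

*In particular, the distribution of $X$ determines $\alpha$ and $m$.*

*Proof.* We have $f_X(x)=\mathbb E[\,|\det A(Z)|\,f(A(Z)x\mid Z)]$, which is bounded and continuous. The determinant is bounded away from zero and infinity. The inequality $q(A(Z)x)\ge m(x)$ gives the upper bound.

For the lower bound, use (S1) to choose $A$ in the support with $Ax=u(x)$, and restrict the expectation to the event $\|A(Z)-A\|<\eta$. By compactness, its probability is bounded below uniformly in $A$. Let $|x|\to\infty$ and then $\eta\to0$.

The last claim follows because $m$ is positive away from zero and homogeneous of degree two. ∎

The optimality conditions for (2) say that $u(x)=v$ if and only if, for every $j$,

$$\begin{cases}L_j(x)=v_j&\text{if }\partial_jq(v)>0,\\ U_j(x)=v_j&\text{if }\partial_jq(v)<0,\\ L_j(x)\le v_j\le U_j(x)&\text{if }\partial_jq(v)=0.\end{cases}\tag{S2}$$

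**Lemma 2.**

*(a) Let each $g_j$ be $L_j$, $U_j$, or $x\mapsto a_j\cdot x$ for some $a_j\in\mathcal A_j$. Then $g=(g_1,\dots,g_p)$ is a homeomorphism of $\mathbb R^p$.*

*(b) Every fiber $u^{-1}(v)$ is nonempty and connected. It is a single point if no coordinate of $\nabla q(v)$ vanishes.*

*(c) If $y_j(x)=0$ and $L_j(x)<U_j(x)$, then the fiber through $x$ has more than one point.*

*Proof.* (a) In each case $g_j(x)-g_j(\tilde x)$ lies between $L_j(x-\tilde x)$ and $U_j(x-\tilde x)$. Thus $g(x)-g(\tilde x)=A(x-\tilde x)$ for some $A\in\mathcal A$, and

$$|g(x)-g(\tilde x)|\ge\kappa|x-\tilde x|.\tag{S3}$$

So $g$ is injective with closed image. By invariance of domain the image is also open, and hence is all of $\mathbb R^p$.

(b) Take $g_j=L_j$ or $U_j$ when $\partial_jq(v)$ is positive or negative, respectively. For the remaining indices take $g_j(x)=a_j\cdot x$. By (S2), the fiber is the set of points $g^{-1}(v)$ obtained as these $a_j$ range over $\mathcal A_j$. By (S3), $g^{-1}(v)$ depends continuously on them. The fiber is therefore a continuous image of a convex set. If there are no remaining indices, it is one point.

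(c) Choosing instead $g_j=L_j$ or $g_j=U_j$ shows that the fiber contains a point with $L_j=v_j$ and a point with $U_j=v_j$. These cannot both be $x$. ∎

### S2 The Tail Determines the Minimizing Noise

The key step is that the scalar function $m$ determines the vector function $u$ up to a linear map, even though $q$ is unknown.

**Lemma 3.** *If two models satisfying Assumptions 1 and 3 have $m=m'$, then there is an invertible matrix $T$ such that*

$$u'(x)=Tu(x),\qquad q=q'\circ T,\qquad y(x)=T^Ty'(x).$$

*Proof.* **Step 1: the two maps have the same fibers.** Cover $\mathbb R^p$ by finitely many closed convex cones, on each of which all of $L_j,U_j,L_j',U_j'$ are linear. For $x,\tilde x$ in one cone, we claim that

$$u(x)=u(\tilde x)\iff m\text{ is constant on the segment }[x,\tilde x].$$

If $u(x)=u(\tilde x)=v$, then (S2) holds along the segment by linearity, so $m=q(v)$ there. Conversely, $(u(x)+u(\tilde x))/2$ belongs to $\mathcal I((x+\tilde x)/2)$. If $m$ is constant on the segment, strict convexity of $q$ then forces $u(x)=u(\tilde x)$.

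The same equivalence holds for $u'$. Hence $u'$ takes at most one value on the intersection of a fiber of $u$ with each cone. There are finitely many cones, and the fiber is connected, so $u'$ is constant on it. The argument is symmetric in the two models.

Thus $u'=\psi\circ u$ for a bijection $\psi$ of $\mathbb R^p$. Since $u$ and $u'$ are proper continuous surjections, $\psi$ is a homeomorphism. Also $q=q'\circ\psi$, because $m=m'$.

**Step 2: $\psi$ is piecewise linear.** For $v$ in a dense open set, no coordinate of $\nabla q(v)$ or $\nabla q'(\psi(v))$ vanishes. For such $v=u(x)$, (S2) gives $v=Ax$ and $\psi(v)=A'x$, where $A$ and $A'$ are vertices of $\mathcal A$ and $\mathcal A'$.

Let $\mathcal M$ be the finite set of matrices $A'A^{-1}$ formed from vertices. Their determinants all have the same sign. By continuity, $\psi(v)\in\{Mv:M\in\mathcal M\}$ for every $v$.

Choose finitely many hyperplanes through the origin so that $\ker(M-\tilde M)$ lies in one of them whenever $M\ne\tilde M$ belong to $\mathcal M$. On each open chamber of this arrangement the vectors $Mv$ are distinct. By connectedness, $\psi$ agrees there with a single $M$.

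**Step 3: the pieces agree.** Let $M_1,M_2$ belong to two chambers with a common facet, and let $v\ne0$ lie in that facet. Differentiate $q=q'\circ M_i$ twice inside each chamber and pass to the limit at $v$. With $H=\nabla^2q'(\psi(v))$, this gives

$$M_1^THM_1=\nabla^2q(v)=M_2^THM_2.$$

So $M_2M_1^{-1}$ is orthogonal for the inner product defined by $H$. It fixes a hyperplane pointwise, because $M_1=M_2$ on the facet. It is therefore the identity or a reflection. Its determinant is positive, so $M_1=M_2$.

Any two chambers are joined by a chain of adjacent chambers. Hence $\psi$ is a linear map $T$. Differentiating $q=q'\circ T$ gives the last identity. ∎

### S3 Proof of Theorem 1

By Lemma 1, $m=m'$. Let $T$ be given by Lemma 3.

**Step 1: the non-root columns of $T$.** Let $\mathcal N$ be the set of values that the map $y$ takes more than once, and define $\mathcal N'$ in the same way. Then $\mathcal N=T^T\mathcal N'$.

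By Lemma 2(b), $\mathcal N'$ lies in the union of the coordinate hyperplanes. By Lemma 2(c) and Assumption 4(ii), $\mathcal N$ contains a relatively open subset of $\{y_j=0\}$ for each $j\notin R$. Hence $\{y_j=0\}=T^T\{y'_{\pi(j)}=0\}$ for some index $\pi(j)$. Equivalently,

$$Te_j=\lambda_je_{\pi(j)},\qquad\lambda_j\ne0,\qquad j\notin R.\tag{S4}$$

The map $\pi$ is injective because $T$ is invertible.

**Step 2: $\pi$ permutes the non-roots.** Note that $u_r(x)=x_r$ for $r\in R$. If $k$ is outside the image of $\pi$, then (S4) gives $u_k'(x)=\tau\cdot x$ for a vector $\tau$ supported on $R$.

On the nonempty open set $\{x:y_k'(x)>0\}$ we have $u_k'=L_k'$. So $\tau$ is a vertex of $\mathcal A_k'$. This forces $\tau_k=1$, and hence $k\in R$. Exactly $|R|$ indices lie outside the image of $\pi$, so that image is the set of non-roots.

**Step 3: $\pi$ is the identity.** Fix $j\notin R$, and write $k=\pi(j)$ and $\lambda=\lambda_j$. By (S4),

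$$u_k'(x)=\lambda u_j(x)+\tau\cdot x,\qquad y_j(x)=\lambda y_k'(x),$$

with $\tau$ supported on $R$. By Assumption 4(i), $y_j$ has a constant sign $\sigma\in\{-1,1\}$ near $e_j$. Applying (S2) in both models gives, for all $x$ near $e_j$,

$$\min_{a\in\mathcal A_k'}\frac\sigma\lambda\,a\cdot x=\min_{a\in\lambda\mathcal A_j+\tau}\frac\sigma\lambda\,a\cdot x.$$

The directional derivative of such a minimum is the corresponding minimum over the optimal face. Hence the two optimal faces at $x=e_j$ coincide. On the right, the optimal face is the whole polytope, because its $j$th coordinate is constant. Therefore $\lambda\mathcal A_j+\tau\subseteq\mathcal A_k'$.

The $k$th coordinate equals one on $\mathcal A_k'$, and $\tau_k=0$ because $k\notin R$. So the $k$th coordinate is the nonzero constant $1/\lambda$ on $\mathcal A_j$. By Assumption 2, this is possible only if $k=j$, and then $\lambda=1$.

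Since $k=j$, the optimal face on the left is also the whole polytope. Thus $\mathcal A_j'=\mathcal A_j+\tau$. Translation preserves which coordinates are non-constant, so $\mathcal G\subseteq\mathcal G'$. This proves (a).

Under the hypotheses of (b), symmetry gives $\mathcal G=\mathcal G'$. For a root $r$ we then have $u_r'=x_r=u_r$, so the $r$th row of $T$ is $e_r$. For a non-root $j$, the $j$th row is $e_j+\tau$, with $\tau$ as in Step 3. If the root $r$ is not a parent of $j$, then $b_{jr}=b_{jr}'=0$, so $\tau_r=0$. The matrix $\Lambda=I-T$ has the required properties. ∎

### S4 Proof of Proposition 1

(a) Here $I\in\mathcal A$, so $x\in\mathcal I(x)$. Optimality and Euler's identity give

$$y(x)\cdot x\ge y(x)\cdot u(x)=2q(u(x))>0\qquad(x\ne0).$$

Taking $x=e_j$ proves (i).

For (ii), let $d\ne0$ be a difference of two points of $\mathcal A_j$. Then $d_j=0$. Take $y$ close to $d$ with $y_j=0$. By Lemma 2(b) there is $x$ with $y(x)=y$. Writing $v=(\nabla q)^{-1}(y)$, we obtain

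$$d\cdot x\ge2q(v)-|y-d|\,|v|/\kappa>0.$$

Hence $L_j(x)<U_j(x)$.

(b) Now $u=Sy$. At $x=e_j$, let $J$ consist of $j$ and the support of $y$. By (S2) there is a vertex $A$ with $u_J=(Ae_j)_J$. Since $u_J=S_{JJ}y_J$, we get $y_j(e_j)=(S_{JJ}^{-1}A_{JJ})_{jj}\ne0$.

For (ii), let $W=\{x:L_j(x)=U_j(x)\}$, a proper subspace containing $e_j$. Take $y$ with $y_j=0$ and all other coordinates positive, and choose $x$ with $y(x)=y$. If $x\in W$, then $Sy=Ax$ for a vertex $A$, so $y\in S^{-1}AW$. This proper subspace contains $S^{-1}Ae_j$, which lies outside $\{y_j=0\}$ by (3). It therefore meets that hyperplane in a closed nowhere dense set. There are finitely many vertices, so (ii) follows.

Finally, each expression in (3) is a rational function of $S$ that equals $1/S_{jj}$ at diagonal $S$. It is therefore not identically zero on any zero pattern, and it vanishes there only on a null set. ∎

### S5 Proof of Theorem 2

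We include the short proof of the support theorem that we need.

**Lemma 4.** *Let $\nu$ be a finite signed measure with compact support in $\mathbb R^p$. Suppose that $\nu\{z:z\cdot\xi>s\}=0$ for all $s\ge0$ and all $\xi$ in an open set $O$. Then $\nu$ vanishes on $\{z:z\cdot\xi>0\}$ for every $\xi\in O$.*

*Proof.* For every smooth $\phi$ vanishing on $(-\infty,0]$, the hypothesis gives $\int\phi(z\cdot\xi)\,d\nu=0$ on $O$. Differentiating in $\xi$ gives $\int z^\beta\phi^{(|\beta|)}(z\cdot\xi)\,d\nu=0$ for each multi-index $\beta$. Every such $\phi$ has an antiderivative of the same kind. Hence all moments of the compactly supported measure $\phi(z\cdot\xi)\,\nu$ vanish, and this measure is zero. ∎

Multiply the second system by $(I-\Lambda)^{-1}$. By Theorem 1, the two models then have the same $\mathcal A$, $q$ and $\alpha$. Let $h_j,h_j'$ be the densities of the $j$th rows of $I-B$ and $I-B'$. Fix a non-root $k$. By independence, it suffices to prove $h_k=h_k'$.

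We compare values of $f_X$ along fibers of $u$. The unknown noise density cancels in these comparisons, leaving integrals of $h_k$ over hyperplanes.

**Step 1: a family of polygonal lines.** Perturb the point in (4) within $\{\partial_kq=0\}$ so that all other partial derivatives of $q$ are nonzero. Near this point the surface $\{\partial_kq=0\}$ is a $C^1$ graph $v_k=\theta(w)$, where $w=(v_\ell)_{\ell\ne k}$ ranges over an open ball $D$. Take $D$ small enough that (4) and the signs of the partial derivatives persist. We will shrink $D$ finitely many times.

For $\ell\ne k$, let $g_\ell=L_\ell$ if $\partial_\ell q>0$, and $g_\ell=U_\ell$ otherwise. Put $g=(g_\ell)_{\ell\ne k}$ and $\Gamma_w=g^{-1}(w)$. By Lemma 2(a), the function $x\mapsto a\cdot x$ maps $\Gamma_w$ homeomorphically onto $\mathbb R$ for every $a\in\mathcal A_k$.

Choose an arrangement of hyperplanes through the origin such that, on each open chamber, every $g_\ell$ is attained at a unique vertex. Among the images under $g$ of the faces of this arrangement, consider those of dimension less than $p-1$, and shrink $D$ to avoid them. Then each $\Gamma_w$ is a polygonal line that passes between chambers only through facets, transversally. All these lines visit the same chambers in the same order.

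Call the part of $\Gamma_w$ in the $i$th chamber, together with its starting point if it has one, the $i$th *piece*. On it $g(x)=A^{(i)}x$ for a $(p-1)\times p$ matrix $A^{(i)}$. The piece is parallel to the cofactor vector $n_i$ of this matrix. We choose its sign so that, for $a\in\mathcal A_k$, the number $n_i\cdot a$ is the absolute determinant of the matrix with $k$th row $a$ and other rows $A^{(i)}$.

Since $n_i\cdot a>0$, we may orient $\Gamma_w$ so that all the functions $a\cdot x$ strictly increase along it. We number the pieces in this order. By (S2), the fiber of $u$ over $v=(w,\theta(w))$ is the arc from $x_-(w)$, where $U_k=\theta(w)$, to $x_+(w)$, where $L_k=\theta(w)$. Both endpoints are continuous in $w$. The set

$$P(x)=\{a\in\mathcal A_k:a\cdot x>\theta(w)\},\qquad x\in\Gamma_w,$$

increases along the line. It is empty up to $x_-$ and equals $\mathcal A_k$ after $x_+$.

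**Step 2: the noise density cancels.** Let $x$ be interior to the $i$th piece and strictly between $x_-$ and $x_+$. Let $r(x)$ be the density at $\theta(w)$ of the image of $(n_i\cdot a)h_k(a)\,da$ under $a\mapsto a\cdot x$. The hyperplane $a\cdot x=\theta(w)$ cuts the relative interior of $\mathcal A_k$, so this density is positive and continuous there. Moreover,

$$r(x)=\frac d{ds}\Big|_{s=0}\int_{P(x+sn_i)}h_k(a)\,da.\tag{S5}$$

Define $r'$ using $h_k'$. The ratio $r/r'$ is a weighted average of $h_k/h_k'$ over the section $\{a\in\mathcal A_k:a\cdot x=\theta(w)\}$.

We claim that $r/r'$ is constant on this part of each piece. Let $f$ be the noise density. By independence,

$$f_X(tx)=\int f(tu)\,\nu_x(du),$$

where $\nu_x$ is the image of $|\det A|\,\mathbb P(dA)$ under $A\mapsto Ax$. Under $\nu_x$, the root coordinates are fixed at those of $v$. In the other coordinates, its density as $u\to v$ is

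$$(1+o(1))\,r(x)\prod_{\ell\notin R\cup\{k\}}h_\ell(a_\ell)\,\gamma_\ell(x)\,|u_\ell-v_\ell|^{\dim\mathcal A_\ell-1}.\tag{S6}$$

This holds on the region where $(u_\ell-v_\ell)\,\partial_\ell q(v)>0$ for all the displayed $\ell$; elsewhere near $v$ there is no mass. Here $a_\ell$ is the vertex attaining $g_\ell$ on the chamber, and $\gamma_\ell(x)>0$ depends only on $\mathcal A_\ell$ and $x$.

To obtain (S6), write the density as an integral over the product of the sections $\{a\in\mathcal A_\ell:a\cdot x=u_\ell\}$. For $\ell\ne k$, these sections are homothetic and shrink to $a_\ell$. The remaining integral, over the $k$th section, tends to $r(x)$.

The point $v$ is the unique minimizer of $q$ on the support $\mathcal I(x)$ of $\nu_x$. By Assumption 3, the complement of any neighborhood of $v$ contributes a vanishing fraction of $f_X(tx)$ as $t\to\infty$. Two points $x,\tilde x$ on the same part of a piece have the same $v$ and the same vertices $a_\ell$. Hence

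$$\lim_{t\to\infty}\frac{f_X(tx)}{f_X(t\tilde x)}=\frac{r(x)\prod_\ell\gamma_\ell(x)}{r(\tilde x)\prod_\ell\gamma_\ell(\tilde x)}.$$

Both $f_X$ and the $\gamma_\ell$ are common to the two models. So $r(x)/r(\tilde x)=r'(x)/r'(\tilde x)$, which proves the claim.

**Step 3: the hyperplanes form an open family.** On $\{x:A^{(i)}x\in D\}$, define

$$\xi_i(x)=x-\theta(A^{(i)}x)e_k.$$

Since $\partial_\ell\theta=-\partial_k\partial_\ell q/\partial_k^2q$, the Jacobian determinant of $\xi_i$ is $(\nabla^2q(v)A)_{kk}/\partial_k^2q(v)$. Here $A$ is any vertex whose rows other than the $k$th are $A^{(i)}$. By (4), $\xi_i$ is a local diffeomorphism.

Let $i_0$ be the smallest index of a piece containing $x_-(w)$ for some $w\in D$. The set of such $w$ is open, so we may assume that it is all of $D$.

The map $w\mapsto\xi_{i_0}(x_-(w))$ is continuous and locally injective. It takes values in $\{U_k=0\}$, which is a graph over the coordinates other than $k$. By invariance of domain, its image is open in this graph. Shrinking $D$ again, we may therefore assume that $a\cdot x_-(w)$ has a unique maximizer $a^*\in\mathcal A_k$, the same for all $w$. In particular, $x_-\ne x_+$. Put

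$$c=h_k(a^*)/h_k'(a^*),\qquad\Delta(da)=(h_k-ch_k')(a)\,da.$$

**Step 4: sweeping the polytope.** We prove by induction on $i$ that $h_k=ch_k'$ on $P(x)$, for every $x$ on the $i$th piece of every $\Gamma_w$. For $i<i_0$ the sets $P(x)$ are empty.

Let $i\ge i_0$, and assume the statement for earlier pieces. Then it also holds at the starting point of the $i$th piece.

By Step 2, $r/r'$ is constant on the part of this piece strictly between $x_-$ and $x_+$. If that part is nonempty, we find the constant by approaching its initial point:

- If $i=i_0$, the sections shrink to $a^*$.
- If $i>i_0$, the limiting section lies in the closure of the nonempty set $P$ at the starting point, where $h_k=ch_k'$.

In both cases the constant is $c$.

The function $\Delta(P(x))$ is continuous along $\Gamma_w$, because $x_-\ne x_+$ ensures that every section has measure zero. It is constant outside the arc from $x_-$ to $x_+$. By (S5), it therefore vanishes on the whole $i$th piece.

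Now let $x$ be interior to this piece, and let $s\ge0$. The set

$$\{a\in\mathcal A_k:a\cdot(x-sn_i)>\theta(w)\}$$

is either $P$ at a point of the same piece, or a subset of $P$ at its starting point. In both cases it has $\Delta$-measure zero.

The $k$th coordinate equals one on $\mathcal A_k$. So the substitution $z=a/(n_i\cdot a)$ is injective on $\mathcal A_k$, and it turns the last inequality into $z\cdot\xi_i(x)>s$. By Step 3, the vectors $\xi_i(x)$ fill an open set as $x$ and $w$ vary. Lemma 4, applied to the image of $\Delta$ under this substitution, shows that $\Delta$ vanishes on $P(x)$. By continuity, $h_k=ch_k'$ there. This completes the induction.

Eventually $P(x)=\mathcal A_k$, so $h_k=ch_k'$ everywhere. Both functions integrate to one, and hence $c=1$. ∎

### S6 Proof of Proposition 2

By (S1), $\mathcal L=\bigcup_{A\in\mathcal A}A^{-1}\{q\le1\}$. Put $\eta_n=(\log n)^{-1/3}$. We first show that, with probability tending to one, the scaled sample is within Hausdorff distance $O(\eta_n)$ of $\mathcal L$.

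Since $2q(N)$ is chi-squared, $n\,\mathbb P\{q(N)>(1+\eta_n)\log n\}\to0$. As $\mu$ is bounded, all scaled observations lie within $O(\eta_n)$ of $\mathcal L$ with probability tending to one.

Conversely, let $x=A^{-1}v$ with $A\in\mathcal A$ and $q(v)\le1$. Consider the event

$$\|A(Z)-A\|\le\eta_n,\qquad\big|N-(1-\eta_n)\sqrt{\log n}\,v\big|\le1.$$

On it, $X/\sqrt{\log n}$ is within $O(\eta_n)$ of $x$. For large $n$ its probability is at least

$$c\eta_n^d\exp\{-(1-\eta_n)^2\log n-O(\sqrt{\log n})\}\ge n^{-1}\exp\{(\log n)^{2/3}\},$$

uniformly in $x$. A union bound over an $\eta_n$-net of $\mathcal L$, of size $O(\eta_n^{-p})$, proves the Hausdorff bound.

Since $\eta_n=o((\log n)^{-1/4})$, the true parameters are retained with probability tending to one.

The parameters in $\Theta$ whose graph omits some edge of $\mathcal G$ form a compact set. The set $\mathcal L$ determines $m$ by homogeneity, and the proof of Theorem 1(a) used only $m=m'$. So none of these parameters has the true $\mathcal L$. By continuity, their sets stay a positive Hausdorff distance from it.

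With probability tending to one, every retained graph therefore contains $\mathcal G$, and $\mathcal G$ itself is retained. It is then the unique retained graph with the fewest edges. ∎
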